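# THE PRICE OF UNKNOWN SMOOTHNESS IN TESTING SYMMETRY OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

We test whether a regression function of $d$ variables is even when the design density is unknown and only bounded above and away from zero. The level must hold over a Hölder ball of regularity $\gamma\ge0$, and the power over a ball of regularity $\beta\ge\gamma$. For constant noise variance, known or unknown, we find the exponent of the minimax $L_2$ separation rate for all $d,\gamma,\beta$. One test attains it, up to a logarithm, for all $\beta$ in a compact interval. Adaptation costs a power of the sample size for some $\beta$ exactly when $\gamma<d/2$. If the variance is known, there is a test that is valid for all bounded even functions and keeps the nonadaptive exponent whenever $\beta\le d/4$.

*Key words and phrases:* adaptive hypothesis testing, minimax separation rate, Hölder class, random design.

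**1. Introduction.** Leblanc and Lepski [10] constructed a test of the hypothesis $f(x)=f(-x)$ for regression on $[-1,1]$. In their model the noise variance is known, and the unknown design density may be arbitrarily irregular between two positive bounds. Over a Hölder ball of regularity $\beta>1$ their test detects an asymmetry of $L_2$-size $n^{-2\beta/(4\beta+1)}$, which is Ingster's rate for signal detection [9]. Their aim was a critical value free of unknown parameters of the Hölder class, but the procedure still requires $\beta$. In signal detection, not knowing $\beta$ costs only a power of $\ln\ln n$ (Spokoiny [16]). We ask what it costs for symmetry.

Here the null hypothesis also depends on the regularity. A statistician who does not know it must keep the level over the largest class thought possible, of regularity $\gamma$, and wants the best power at the actual regularity $\beta$. The hypotheses are therefore

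$$H_0:\ f\in\Sigma(\gamma,L),\ f(x)\equiv f(-x);\qquad H_1:\ f\in\Sigma(\beta,L),\ \|f(\cdot)-f(-\cdot)\|_2\ge\rho ,$$

where $\Sigma$ denotes a Hölder ball and $\gamma=0$ means that $f$ is merely bounded.

The main result is that, for constant noise variance, the smallest detectable $\rho$ is $n^{-a+o(1)}$ with an explicit exponent $a$, given in (3). In the model of [10] ($d=1$, known variance, $\beta>1$) it is

$$
a=\begin{cases}
1/4, & 0\le\gamma\le 1/6,\\[2pt]
2\gamma/(2\gamma+1), & 1/6\le\gamma\le \beta/(2\beta+2),\\[2pt]
3/(4+1/\beta+1/\gamma), & \beta/(2\beta+2)\le\gamma\le 2\beta/(4\beta+1),\\[2pt]
2\beta/(4\beta+1), & 2\beta/(4\beta+1)\le\gamma\le\beta .
\end{cases}
$$

So the price of adaptation can be a power of $n$. On the other hand, a known variance permits a polynomial rate with no smoothness at all under $H_0$, and an unknown variance does not. The results also cover the comparison of two regression functions and, if $\beta\ge d/4$, heteroscedastic noise. We do not determine the subpolynomial factors, although for $d\le2$ our bounds differ only by logarithms.

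The loss has the following cause. Together with an irregular design, a rough even function can imitate a smooth asymmetric one at all but a few design points. The imitation fails at nearly mirror-image pairs, and it inflates the apparent noise variance. Our tests use these two traces, and the lower bound shows that nothing else improves the exponent.

Several ingredients are known. Close pairs of observations were used by Robins et al. [14] and by Gao and Han [6]. Their correction by polynomial interpolation is due to Aronow and Lopatto [2] and Dobriban et al. [5]; see also [8]. For $\beta<d/4$, our nonadaptive benchmark is half the exponent found in [2] for variance estimation. From [2] we also take the idea of expanding cardinal polynomials in products and realizing the products through a random design density. We use it to shift a Gaussian field, which allows Gaussian errors independent of the design.

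The rate $n^{-1/4}$ is familiar from honest confidence balls with known variance [11], [3]. Inverting such a ball gives a test valid without smoothness, but the radius of the ball cannot be smaller than the estimation rate. Learning a direction on one subsample and testing it on another is used in [12], and histogram statistics at high smoothness in [1]. The first two conditions in (8) have the same form as those of likelihood-free testing [7].

Shah and Peters [15] showed that conditional independence cannot be tested without restricting the null, and minimax rates under smoothness restrictions are given in [13]. The invariance tests of [4] need the order of the modulus of continuity of $f$. To our knowledge, the dependence of the rate for symmetry on the pair $(\gamma,\beta)$ has not been determined before, even for $d=1$.

Section 2 describes the problem and the tests. The results are stated in Section 3 and derived in Section 4 from five propositions, which are proved in the Appendix.

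**2. Problem statement and test procedure.** We observe i.i.d. pairs $(X_i,Y_i)$ with

$$Y_i=f(X_i)+\varepsilon_i,\qquad \mathbf E(\varepsilon_i\mid X_i)=0,\qquad i=1,\dots,n. \tag{1}$$

The design space $\mathcal X$ is either $[-1,1]^d$ or $[1,2]^d\cup[-2,-1]^d$. In the second case symmetry means equality of two regression functions. Let $\lambda$ be the uniform probability on $\mathcal X$ and $p$ the $\lambda$-density of $X_i$. Norms and inner products are those of $L_2(\lambda)$, and $\theta(x)=f(x)-f(-x)$.

For $\tau>0$ let $k$ be the largest integer less than $\tau$. The ball $\Sigma(\tau,L)$ consists of the functions whose derivatives of order at most $k$ are bounded by $L$, and whose derivatives of order $k$ are Hölder with exponent $\tau-k$ and constant $L$ on each component of $\mathcal X$. The set $\Sigma(0,L)$ consists of the Borel functions bounded by $L$. For a regularity $\tau$ we write $\tau_1=\min(\tau,1)$.

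Let $0\le\gamma\le\beta$, $\beta>0$, and let $H_0,H_1$ be as above. We distinguish three cases.

(V1): $\mathbf E(\varepsilon_i^2\mid X_i)=\sigma^2$, where $\sigma=\sigma_0$ is known.

(V2): $\mathbf E(\varepsilon_i^2\mid X_i)=\sigma^2$, where $\sigma$ is an unknown constant.

(V3): the conditional variance is an unknown function, and $\beta\ge d/4$.

Put

$$
a_0=\begin{cases}\dfrac{2\beta}{4\beta+d},&\beta\ge d/4,\\[8pt] \dfrac{\beta+\beta_1}{4\beta_1+d},&\beta<d/4,\end{cases}
\qquad
\nu=\begin{cases}\max\Big(\dfrac\gamma d,\dfrac14\Big)&\text{in (V1)},\\[8pt] \max\Big(\dfrac\gamma d,\dfrac{2\gamma}{4\gamma+d}\Big)&\text{in (V2), (V3)}.\end{cases} \tag{2}
$$

Here $a_0$ will be the nonadaptive exponent, and $n^{-\nu}$ the amplitude of the fine oscillations that a null function can hide. For $\gamma>0$ let

$$\kappa=\nu d\Big(\frac1{\gamma_1}-\frac1\gamma\Big),\qquad a_1=\frac{2+\kappa}{2+d/\gamma_1},\qquad a_2=\frac{3+\kappa}{4+d/\beta+d/\gamma_1},$$

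and for $\gamma=0$ let $a_1=a_2=0$. Finally,

$$a=a(\gamma,\beta)=\min\big\{a_0,\ \max\{\nu,\ \min(a_1,a_2)\}\big\}. \tag{3}$$

We turn to the statistics. For $0<x\le1$, let $[x]$ be the largest number $2^{-j}$, $j\ge0$, not exceeding $x$. An $h$-cube is a dyadic cube of side $h$, and $\Pi_h$ is the operator of averaging over $h$-cubes. Put $H=[n^{-1/d}]$ and $m_h=n^2h^d$.

Fix $\beta^*\ge\beta$ and an integer $l\ge\beta^*$, and let $J$ be the dimension of the space of polynomials of degree at most $l$. Choose $J$ small boxes in $[0,1]^d$ around a unisolvent set. They should be so small that the Lagrange polynomials exist, with uniformly bounded coefficients, whenever one node is taken from each box. Rescaling gives $J$ node boxes in each $H$-cube.

Draw a Poisson variable $n'$ with mean $n/2$, and accept $H_0$ if $n'>n$. Otherwise assign the first $n'$ observations independently and uniformly to $2(J+2)$ subsamples, arranged in two groups of $J+2$. Since $\mathbf P\{n'>n\}\le e^{-cn}$, we may treat the subsamples as independent Poisson processes.

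Fix a dyadic $h\le H$ and a sign $\pm$. For an $H$-cube $\Delta$, let $I_\Delta$ be the indicator of the following event in the first group:

- for each $j\le J$, subsample $j$ has exactly one point $z_j$ in $\Delta$, and it lies in the $j$th node box;
- subsample $J+1$ has exactly one point $x$ in $\Delta$, and subsample $J+2$ has exactly one point $\pm y$ in $\pm\Delta$;
- $x$ and $y=y_\Delta$ lie in the same $h$-cube.

Let $Y^{(1)},\dots,Y^{(J+2)}$ be the corresponding responses and $\mathcal L_j$ the Lagrange polynomials of the nodes $z_j$. Set

$$D_\Delta=Y^{(J+1)}-Y^{(J+2)}-\sum_{j\le J}\big(\mathcal L_j(x)-\mathcal L_j(y)\big)Y^{(j)},\qquad \Lambda_\Delta=2+\sum_{j\le J}\big(\mathcal L_j(x)-\mathcal L_j(y)\big)^2 .$$

With $K_b$ the kernel of $\Pi_b$ and $0/0=0$, define

$$V_h^\pm=\frac{\sum_\Delta I_\Delta D_\Delta^2/\Lambda_\Delta}{\sum_\Delta I_\Delta},\qquad U_{h,b}^\pm=\frac1{m_h}\sum_\Delta I_\Delta D_\Delta K_b(y_\Delta,\cdot).$$

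A tilde marks the same statistics computed from the second group.

The tests involve a parameter $t\ge1$, a small dyadic constant $\epsilon$ and large constants $C_1,C_2,C_3$, chosen in this order. If $a=0$ we always accept. Otherwise put

$$\rho_n=n^{-a},\qquad \bar a=\min(a_0,\nu,1/4),\qquad \delta=n^{-\bar a},\qquad h_0=[(n^2\delta^4)^{-1/d}].$$

Let $\hat\sigma^2=\sigma_0^2$ in (V1) and $\hat\sigma^2=2V^+_{\epsilon h_0}-V^+_{h_0}$ in (V2).

The *first test* is used in (V1) and (V2) when $a=\bar a$. It compares mirror pairs with pairs on the same side, and rejects if

$$T_1=V^-_{h_0}-\hat\sigma^2-C_1(V^+_{h_0}-\hat\sigma^2)>C_2t\rho_n^2 .$$

The *second test* is used in all remaining cases; in these $\gamma>0$. Put

$$s=[n^{-\nu/\gamma}],\qquad b=[\rho_n^{1/\beta}],\qquad h=\begin{cases}H,&a\le\nu,\\ [s\,n^{-(a-\nu)/\gamma_1}],&a>\nu.\end{cases}$$

The roughness of $f$ is checked by a statistic $W$. If $\gamma\ge d/4$, let $W=0$. If $\gamma<d/4$, let $W=V_H^+-\hat\sigma^2$ in (V1) and (V2), and $W=\langle\tilde U^+_{H,\epsilon s},U^+_{H,\epsilon s}\rangle$ in (V3). The test rejects if

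$$W\le C_2t\,n^{-2\nu}\qquad\text{and}\qquad T_2=\langle \tilde U^-_{H,b},\,U^-_{h,b}-\epsilon U^-_{H,b}\rangle>C_3t^2\rho_n^2 .$$

Thus the apparent asymmetry is estimated from order $n$ observations and confirmed on order $m_h$ very close mirror pairs.

**3. Main result.** We use two assumptions.

(D1): $p_0\le p\le p_1$, where $0<p_0<1<p_1$ are fixed.

(N1): $\mathbf E(\varepsilon_i^4\mid X_i)\le\mu_4$, where $\mu_4>3\sigma_0^4>0$ is fixed.

For a possibly randomized test $\phi$ put

$$\mathcal R_n(\phi,\beta,\rho)=\sup_{H_0}\mathbf P\{\phi=1\}+\sup_{H_1}\mathbf P\{\phi=0\}.$$

The suprema are over $f$ and over all designs and noise laws allowed by (D1), (N1) and the case considered. An empty supremum is zero.

Let $\beta$ range over an interval $[\beta_*,\beta^*]$ with $\beta_*\ge\gamma$ and $\beta_*>0$, and with $\beta_*\ge d/4$ in (V3). Constants, including those in the tests, may depend on $d,\gamma,L,p_0,p_1,\sigma_0,\mu_4,\beta_*,\beta^*$.

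**Theorem 1.** *Assume* (D1), (N1) *and one of* (V1)–(V3). *There are constants $F,C,n_0$ such that, for $n\ge n_0$ and $1\le t\le\ln n$, the test $\phi_n$ of Section 2 satisfies*

$$\mathcal R_n(\phi_n,\beta,Ft\,n^{-a})\le Ct^{-2}. \tag{4}$$

*Conversely, for every $\eta>0$,*

$$\lim_{n\to\infty}\ \inf_\phi\ \mathcal R_n(\phi,\beta,n^{-a-\eta})=1. \tag{5}$$

*Relation* (5) *holds even if the errors are Gaussian and independent of the design. If $d\le2$, it holds with $n^{-\eta}$ replaced by $(\ln n)^{-M}$ for some $M$.*

**Theorem 2.** *Under the same assumptions there are a constant $F$ and tests $\phi_n^*$, not depending on $\beta$, such that*

$$\sup_{\beta_*\le\beta\le\beta^*}\mathcal R_n\big(\phi_n^*,\beta,F\,n^{-a(\gamma,\beta)}\ln n\big)\to0 .$$

*Proof.* Take a grid of step $1/\ln n$ in $[\beta_*,\beta^*]$, starting at $\beta_*$. At each grid point apply the test of Theorem 1 with $t=\ln n$ and radius $2dL$, and reject if one of these tests rejects. The level is $O(1/\ln n)$. If $\beta'\le\beta$ is the nearest grid point from below, then $\Sigma(\beta,L)\subset\Sigma(\beta',2dL)$. Moreover $n^{-a(\gamma,\beta')}\le Cn^{-a(\gamma,\beta)}$, because $a$ is Lipschitz in $\beta$. ∎

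**Corollary.** i) *One has $a=a_0$ if and only if $a_0\le\nu$. This holds when $\gamma=\beta$. It holds for all $\beta\ge\gamma$ if and only if $\gamma\ge d/2$.*

ii) *If the level is required for all even Borel functions bounded by $L$, then $a=\min(a_0,1/4)$ for known variance and $a=0$ for unknown variance.*

This follows from (2), (3) and Proposition 1 i) below.

**4. Proof of Theorem 1.** Propositions 1–3 serve for the upper bound and Propositions 4 and 5 for the lower bound. The number $2\gamma/(4\gamma+d)$ lies between $\gamma/d$ and $1/4$. Hence in all three cases, for $\gamma>0$,

$$2-\nu d/\gamma\le\min(1,4\nu). \tag{6}$$

**Proposition 1.** i) *If $a>\nu$, then $a<\min\{\beta/d,\,2\beta/(4\beta+d)\}\le a_0$.*

ii) *If $a>0$, then $h_0\le H$, $m_{h_0}\asymp\delta^{-4}$,*

$$(h_0/H)^{\beta_1}H^\beta\le\delta,\qquad\text{and, in (V2),}\qquad h_0^\gamma\le\delta. \tag{7}$$

iii) *When the second test is used, $s\le H$ and*

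$$m_h\rho_n^2\ge c,\qquad n\,m_h\,b^d\rho_n^4\ge c,\qquad H^\beta\le\rho_n. \tag{8}$$

*If in addition $\gamma<d/4$, then $\rho_n\le\delta=n^{-\nu}$.*

Choose nodes $z$ independently and uniformly in all node boxes. Let $P_zf$ be the polynomial interpolant of $f$ on each $H$-cube, and put

$$r=f-P_zf,\qquad \omega_h^2=\mathbf E_z\|r-\Pi_hr\|^2\quad(h\le H).$$

In the next two propositions $h,s,b$ are arbitrary dyadic numbers.

**Proposition 2.** *Let $f\in\Sigma(\tau,2L)$, $0<\tau\le\beta^*$ and $h\le s\le1$.*

i) *If $f-\psi$ is a polynomial of degree at most $l$ on each $s$-cube, then*

$$\|\psi-\Pi_h\psi\|\le C(h/s)\|\psi-\Pi_s\psi\|+C(h/s)^{\tau_1}s^\tau .$$

ii) *If $s\le H$, then*

$$\omega_h\le\omega_s,\qquad \omega_h\le C(h/s)\,\omega_s+C(h/s)^{\tau_1}s^\tau,\qquad \omega_h\le C(h/H)^{\tau_1}H^\tau .$$

**Proposition 3.** *Let $|f|\le L$ and $h\le H$.*

i) *In* (V1) *and* (V2) *there are numbers $v_h^\pm$ such that, for $1\le t\le\sqrt{m_h}$,*

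$$\mathbf P\{|V_h^\pm-\sigma^2-v_h^\pm|>t\,m_h^{-1/2}\}\le Ct^{-2},$$

$$c\,\omega_h^2\le v_h^+\le C\omega_h^2,\qquad c\|\theta\|^2-C\omega_h^2\le v_h^-\le C(\|\theta\|^2+\omega_h^2).$$

ii) *The covariance operator of $U^\pm_{h,b}$ has norm at most $C/m_h$. There is a function $q_h$ with $0<c\le q_h\le C$ such that*

$$\|\mathbf EU^-_{h,b}-\Pi_b(q_h\theta)\|+\|\mathbf EU^+_{h,b}\|\le C\omega_h .$$

iii) *If $f\in\Sigma(\gamma,L)$, $\gamma>0$, $s\le H$ and $\epsilon$ is small enough, then $\|\mathbf EU^+_{H,\epsilon s}\|\ge c\,\omega_H-Cs^\gamma$.*

*Proof of* (4). If $a=0$, take $F>2L$; the alternative is then empty. Let $a>0$, so that $\bar a$ is bounded away from zero. Each inequality below that involves statistics holds with probability at least $1-Ct^{-2}$.

We first show that in (V1) and (V2)

$$\hat\sigma^2\le\sigma^2+Ct\delta^2\ \text{ under }H_0,\qquad \hat\sigma^2\ge\sigma^2-Ct\delta^2\ \text{ under }H_1. \tag{9}$$

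Only (V2) needs an argument. Under $H_0$, Propositions 2 and 3 and (7) give, for small $\epsilon$,

$$2v^+_{\epsilon h_0}\le C\epsilon^2\omega_{h_0}^2+Ch_0^{2\gamma}\le v^+_{h_0}+C\delta^2.$$

Under $H_1$ they give $\omega_{h_0}\le C\delta$, and so $v_{h_0}^+\le C\delta^2$. Now (9) follows from Proposition 3 i).

Consider the first test, for which $\rho_n=\delta$. Choose $C_1\ge1$ so that $v^-_{h_0}\le C_1v^+_{h_0}$ whenever $\theta=0$. This uses no smoothness. We have

$$T_1=(V^-_{h_0}-\sigma^2)-C_1(V^+_{h_0}-\sigma^2)+(C_1-1)(\hat\sigma^2-\sigma^2).$$

Hence $T_1\le Ct\delta^2$ under $H_0$, and $T_1\ge c\|\theta\|^2-Ct\delta^2$ under $H_1$. This gives (4) for large $C_2$ and $F$.

Consider the second test. We claim that for large $C_2$ the condition on $W$ is met under $H_1$, and that under $H_0$ it is violated unless

$$\omega_H^2\le Ct\,n^{-2\nu}. \tag{10}$$

If $\gamma\ge d/4$, then $W=0$, $\nu=\gamma/d$, and (10) holds for every null function. Let $\gamma<d/4$. Then $\delta=n^{-\nu}\ge n^{-1/4}$, and under $H_1$ we have $\omega_H\le CH^\beta\le C\delta$. It suffices to check that

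$$W\le Ct\delta^2\ \text{ under }H_1,\qquad W\ge c\,\omega_H^2-Ct\delta^2\ \text{ under }H_0 .$$

In (V1) and (V2) this follows from (9) and Proposition 3 i). For (V3), recall that independent vectors with means $u,u'$ and covariances $\Gamma,\Gamma'$ satisfy

$$\operatorname{Var}\langle U,U'\rangle=\langle u,\Gamma'u\rangle+\langle u',\Gamma u'\rangle+\operatorname{tr}\Gamma\Gamma'. \tag{11}$$

Here $\nu=2\gamma/(4\gamma+d)$, so $\operatorname{Var}W\le C(n^{-1}+s^{-d}n^{-2})\le C\delta^4$. Also $\mathbf EW=\|\mathbf EU^+_{H,\epsilon s}\|^2$. Proposition 3 ii), iii) now prove the claim.

Put $u=\mathbf EU^-_{H,b}$ and $u'=\mathbf EU^-_{h,b}$. The range of $\Pi_b$ has dimension at most $Cb^{-d}$. By (11) and (8),

$$\operatorname{Var}T_2\le C\Big(\frac{\|u\|^2+\|u'\|^2}{m_h}+\frac{b^{-d}}{n\,m_h}\Big)\le C\rho_n^2\big(\|u\|^2+\|u'\|^2+\rho_n^2\big).$$

Therefore

$$\big|T_2-\langle u,u'\rangle+\epsilon\|u\|^2\big|\le Ct\rho_n\big(\|u\|+\|u'\|+\rho_n\big). \tag{12}$$

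Suppose that $H_0$ and (10) hold. Then $\omega_h\le C\sqrt t\,\rho_n$. This is immediate if $a\le\nu$, and for $a>\nu$ it follows from $\omega_h\le C(h/s)^{\gamma_1}(\omega_H+s^\gamma)$. Thus $\|u'\|\le C\sqrt t\,\rho_n$. Whatever the size of $u$, (12) gives

$$T_2\le Ct\rho_n\|u\|-\epsilon\|u\|^2+Ct^2\rho_n^2\le C_3t^2\rho_n^2 .$$

Suppose that $H_1$ holds with $\|\theta\|\ge Ft\rho_n$. Then $\omega_h\le\omega_H\le C\rho_n$. For a fixed dyadic $\epsilon'$ and large $n$, Proposition 2 i) at the scales $b$ and $b/\epsilon'$ gives

$$\|\theta-\Pi_b\theta\|\le C\epsilon'\|\theta\|+C(\epsilon')\rho_n .$$

Take $\epsilon'$ small and then $F$ large. The vectors $u$ and $u'$ then differ from $(\Pi_bq_H)\Pi_b\theta$ and $(\Pi_bq_h)\Pi_b\theta$ by an arbitrarily small multiple of $\|\theta\|$. Hence $\langle u,u'\rangle\ge c\|\theta\|^2$ and $\|u\|+\|u'\|\le C\|\theta\|$, with constants independent of $\epsilon$. For small $\epsilon$, (12) yields $T_2\ge c\|\theta\|^2-Ct\rho_n\|\theta\|$. This exceeds the threshold when $F$ is large. ∎

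We pass to the lower bound, where $s$ and $b$ receive new values and constants may depend on $\beta$. Fix a closed cube $\mathcal B$ in the interior of $\mathcal X$, disjoint from $-\mathcal B$. For an amplitude $\varrho=o(\ln^{-2}n)$ put

$$b=\max\{n^{-1/d},\,(\varrho\ln^2n)^{1/\beta}\}.$$

Place order $b^{-d}$ disjoint grid cubes $B$ of side $b$ in $\mathcal B$. Let $\varphi_B$ be the odd function supported on $B\cup-B$ that equals on $B$ a rescaled copy of a fixed smooth bump of height one. With independent standard Gaussian $\xi_B$, put

$$\varphi=\varrho\sum_B\xi_B\varphi_B .$$

With probability tending to one, $\max|\xi_B|\le\ln n$, $\varphi\in\Sigma(\beta,L/2)$ and $\|\varphi\|\ge c\varrho$. From now on the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma_0^2)$.

**Proposition 4.** *For every $\eta'>0$ there is $M_0$ with the following property. Let*

$$s\ge n^{-1/\eta'},\qquad ns^d\le n^{-\eta'},\qquad 1\le N\le n,\qquad \varrho N\ln^{M_0}n\le A\le s^\gamma/\ln^2n,$$

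*and put $m=n^2(s/N)^d$. Then there exist an even centered Gaussian field $g$, a mixture $\mathbf Q$ of laws $p^{\otimes n}$ with $p$ satisfying* (D1)*, and functions $w_i=w_i(X_1,\dots,X_n)\in[0,1]$ such that:*

i) *$\mathbf Eg(x)^2=A^2$, and $\mathbf Eg(x)g(y)=0$ unless $\min_\pm|x\pm y|_\infty\le2s$. If $A\le s^\beta/\ln^2n$, then $g\in\Sigma(\beta,L/2)$ with probability tending to one.*

ii) *$\mathbf E_{\mathbf Q}\#\{i:w_i\ne1\}\le m\ln^{M_0}n$.*

iii) *Let $X\sim\mathbf Q$, $g$, $\varphi$, $\varepsilon$ be independent, and let $\mathbf P_*$ be the law of the sample with*

$$Y_i=g(X_i)+w_i\varphi(X_i)+\varepsilon_i .$$

*Then $\mathbf P_*$ is at total variation distance $o(1)$ from a mixture of laws satisfying $H_0$ with errors $\mathcal N(0,\sigma_0^2)$.*

Keep $X\sim\mathbf Q$. Let $\mathbf P_1$ be the law of the sample with $f=g+\varphi$, and $\mathbf P_2$ the law with $f=\varphi$. Let $\mathbf P_3$ be the law with $f=\varphi$ and errors $\mathcal N(0,\sigma_0^2+A^2)$. We write $\mathbf P\approx\mathbf P'$ if the total variation distance tends to zero.

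**Proposition 5.** i) *If $m\min(\varrho^2,nb^d\varrho^4)\ln^{M_0+1}n\to0$, then $\mathbf P_*\approx\mathbf P_1$.*

ii) *If $nA^4\to0$, then $\mathbf P_1\approx\mathbf P_2$. If $n^2s^dA^4\to0$, then $\mathbf P_1\approx\mathbf P_3$.*

iii) *If $n^2b^d\varrho^4\to0$, then under the uniform design the laws with $f=\varphi$ and $f=0$ are at distance $o(1)$.*

*Proof of* (5). Put $\varrho=n^{-a}/\ell_n$, where $\ell_n$ will be either $\ln^Mn$ with $M$ large or $n^\eta$ with arbitrary $\eta\in(0,1/2)$. It suffices to find a null mixture and a mixture of alternatives with $\|\theta\|\ge c\varrho$ at distance $o(1)$. The constant $c$ is absorbed by changing $M$ or $\eta$.

Suppose first that $a=a_0$ and $\beta\ge d/4$, and take $\ell_n=\ln^Mn$. Since $a\ge1/4$ and $a(4+d/\beta)=2$, Proposition 5 iii) applies.

Two cases remain.

(A): $a=a_0$ and $\beta<d/4$. Put $\tau=\beta$, $\nu'=\beta/d$.

(B): $a=\max\{\nu,\min(a_1,a_2)\}<a_0$. Put $\tau=\gamma$, $\nu'=\nu$.

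In both cases $a\ge\nu'\ge\tau/d$. Moreover, $a>\tau/d$ if $\tau>0$. This needs checking only in (B) with $\nu=\gamma/d$. There $a_1$ is a weighted mean of $\nu$ and $1/2$, and $a_2$ is a weighted mean of $\nu$ and $2\beta/(4\beta+d)\ge a_0>\nu$, so both exceed $\nu$.

The parameters are chosen as follows.

- If $\tau\le1$, let $\ell_n=\ln^Mn$, $N=1$ and $A=\varrho\ln^{M_0}n$. Let $s=(A\ln^2n)^{1/\tau}$ for $\tau>0$, and $s=n^{-3}$ for $\tau=0$. Proposition 4 applies with a small $\eta'$ depending only on $a,\tau,d$.
- If $\tau>1$, let $\ell_n=n^\eta$, $s=n^{-\nu'/\tau-\eta'}$, $A=s^\tau/\ln^2n$ and $N=A/(\varrho\ln^{M_0}n)$. Proposition 4 applies if $\eta'$ is small compared with $\eta$.

For $d\le2$ only the first possibility occurs, since $\beta<d/4$ in (A) and $\gamma/d\le a<1/2$ in (B).

Write $\lesssim$ for an inequality up to a power of $\ln n$ independent of $M$ and, when $\tau>1$, a factor $n^{C\eta'}$. Such factors are $o(\ell_n)$ once $M$ is large or $\eta'$ is small. If $\tau=0$, then $m\le1/n$. If $\tau>0$, substitution gives

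$$m\lesssim n^{a'},\qquad a'=2-\frac{\nu'd}{\tau}-\frac{(a-\nu')d}{\tau_1}.$$

In case (A) we have $b=n^{-1/d}$ and $a'=4a$. Hence $m\,nb^d\varrho^4\lesssim\ell_n^{-4}$ and $\mathbf P_*\approx\mathbf P_1$. With probability tending to one, $g+\varphi$ belongs to $\Sigma(\beta,L)$ and has $\|\theta\|\ge c\varrho$. This settles (A).

In case (B) with $\gamma>0$ we have $a'=2+\kappa-ad/\gamma_1$, and $a'\le4a$ by (6). If $a\ge a_1$, then $m\varrho^2\lesssim\ell_n^{-2}$. If $a\ge a_2$, then

$$m\,nb^d\varrho^4\lesssim m\varrho^4+n\,m\,\varrho^{4+d/\beta}\lesssim\ell_n^{-4}.$$

So $\mathbf P_*\approx\mathbf P_1$, and this is also true for $\gamma=0$.

It remains to remove $g$, which may be too rough for $H_1$. We have $A=o(n^{-\nu})$ and, by (6), $n^2s^d\le n^{4\nu}$. In (V1) we have $\nu\ge1/4$, so $\mathbf P_1\approx\mathbf P_2$. In (V2) and (V3) we get $\mathbf P_1\approx\mathbf P_3$, and the errors of $\mathbf P_3$ satisfy (N1) for large $n$. Up to $o(1)$, these laws are mixtures of the required alternatives. ∎

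**5. Appendix.**

**5.1. Preliminary results.** Two lemmas are needed for Proposition 4. Fix an integer $K$. A *product expansion* of a function of $k$ variables is a representation

$$\sum_qc_q\prod_{i\le k}G_{q,i}(x_i)$$

with countably many real Borel functions $|G_{q,i}|\le1$. Its *cost* is $\sum|c_q|$. Costs add under addition of expansions and multiply under multiplication.

The first lemma is a version of the fixed-order interpolation estimate of [2].

**Lemma 1.** *Let $1\le k\le K$ and $N\ge1$. To points $y_1,\dots,y_k\in[-1,1]^d$ one can assign numbers $w_i\in[0,1]$ and polynomials $P_i$ of degree less than $K$, equivariantly under permutations, so that:*

i) *$P_i(y_j)=w_i\mathbb I_{\{i=j\}}$;*

ii) *each coefficient of $P_i$ has a product expansion of cost at most $CN(1+\ln N)^K$;*

iii) *the set $\{w_i\ne1\}$ has volume at most $CN^{-d}(1+\ln N)^K$, and it is empty if $k=1$.*

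*Proof.* Take a smooth $\chi\ge0$, compactly supported in $\mathbf R^d\setminus\{0\}$, with $\sum_{q\ge0}\chi(2^qv)=1$ for $0<|v|\le2\sqrt d$. Put

$$w_i=\sum\prod_{j\ne i}\chi\big(2^{q_j}(y_i-y_j)\big),\qquad P_i(y)=w_i\prod_{j\ne i}\frac{(y-y_j)\cdot(y_i-y_j)}{|y_i-y_j|^2}.$$

The sum is over nonnegative integers $(q_j)_{j\ne i}$ with $\sum q_j\le\log_2N$, and $P_i=0$ when $w_i=0$. Property i) is clear.

The function $\chi(2^qv)v/|v|^2$ equals $2^q\Psi(2^qv)$ for a fixed smooth compactly supported $\Psi$. Its Fourier coefficients on a fixed large torus therefore have absolute sum at most $C2^q$. Substituting $v=y_i-y_j$ gives a product expansion of cost $C2^q$. Multiplying over $j$ and summing over $(q_j)$ proves ii).

If the points are distinct and $w_i\ne1$, then $|y_i-y_j|\le C2^{-q_j}$ for all $j\ne i$ and some $(q_j)$ with $\sum q_j>\log_2N$. After decreasing some $q_j$ we may assume that $\sum q_j=\lfloor\log_2N\rfloor+1$. Summing the volumes of these sets proves iii). ∎

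**Lemma 2.** *For $0<\epsilon_0<1$ there is $c_0=c_0(K,\epsilon_0)>0$ with the following property. Let $\Phi_{k,\vartheta}$, $1\le k\le K$, be functions on $E^k$, invariant under permutations and indexed by a parameter $\vartheta$. Suppose that they have product expansions in which only the coefficients $c_{k,q}(\vartheta)$ depend on $\vartheta$, and that*

$$\sum_{k,q}\bar c_{k,q}\le c_0,\qquad \bar c_{k,q}=\sup_\vartheta|c_{k,q}(\vartheta)|.$$

*Put $\Phi_{0,\vartheta}=0$. Then there are finite positive measures $\mu\ne0$ and $\mu_\vartheta$ on a countable set of Borel functions $\pi:E\to[1-\epsilon_0,1+\epsilon_0]$ such that*

$$\int\prod_{i\le k}\pi(x_i)\,\mu_\vartheta(d\pi)=\big(1+\Phi_{k,\vartheta}(x)\big)\int\prod_{i\le k}\pi(x_i)\,\mu(d\pi),\qquad 0\le k\le K. \tag{13}$$

*Proof.* Let $G_1,\dots,G_k$ be the factors of the term $(k,q)$, and let $\pi$ take values in $[1-\epsilon_0,1+\epsilon_0]$. The functions

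$$\pi_t=t_0+\pi\sum_{j\le k}t_jG_j,\qquad |t_0-1|\le\epsilon_0/2,\quad |t_j|\le\epsilon_0/(4K),$$

take values in the same interval. For $k'\le K$, the product $\prod_{i\le k'}\pi_t(x_i)$ is a homogeneous polynomial of degree $k'$ in $t$. Its coefficient of $t_1\cdots t_k$ vanishes unless $k'=k$, and then it equals

$$k!\,\prod_{i\le k}\pi(x_i)\cdot\operatorname{Sym}\prod_{i\le k}G_i(x_i),$$

where Sym denotes the average over permutations.

By Lagrange interpolation, this coefficient is a fixed linear combination of the values of the polynomial on a fixed finite grid of admissible $t$. We thus obtain a finitely supported signed measure $\mathsf n_{k,q}(\pi,\cdot)$, of variation at most $C(K,\epsilon_0)$, such that

$$\int\prod_{i\le k'}\pi'(x_i)\,\mathsf n_{k,q}(\pi,d\pi')=\mathbb I_{\{k'=k\}}\prod_i\pi(x_i)\operatorname{Sym}\prod_iG_i(x_i),\qquad 0\le k'\le K.$$

Define the kernels $\mathsf N_\vartheta=\sum c_{k,q}(\vartheta)\mathsf n_{k,q}$ and $\bar{\mathsf N}=\sum\bar c_{k,q}|\mathsf n_{k,q}|$. For small $c_0$, each measure $\bar{\mathsf N}(\pi,\cdot)$ has mass at most $1/2$. Let $\delta_1$ be the point mass at $\pi\equiv1$, and put

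$$\mu=\sum_{j\ge0}\delta_1\bar{\mathsf N}^j,\qquad \mu_\vartheta=\mu+\mu\mathsf N_\vartheta .$$

The measure $\mu$ is finite and countably supported. Since $|\mu\mathsf N_\vartheta|\le\mu\bar{\mathsf N}\le\mu$, the measure $\mu_\vartheta$ is positive. Identity (13) follows from the permutation invariance of $\Phi_{k,\vartheta}$. ∎

**5.2. Proof of Proposition 1.** If $a>\nu$, then $\gamma>0$ and $a\le\min(a_1,a_2)$. Put

$$a'=2+\kappa-ad/\gamma_1=2-\nu d/\gamma-(a-\nu)d/\gamma_1.$$

The inequalities $a\le a_1$ and $a\le a_2$ read

$$a'\ge2a,\qquad 1+a'\ge a(4+d/\beta). \tag{14}$$

By (6), $a'<\min(1,4a)$. The second inequality in (14) then gives $a<2\beta/(4\beta+d)$ and $a<\beta/d$. Since $a_0>\beta/d$ for $\beta<d/4$, this proves i).

For ii), $h_0\le H$ because $\bar a\le1/4$. Substituting the values of $h_0$ and $H$, the two inequalities in (7) follow respectively from

$$\bar a\le\frac{\beta+\beta_1}{4\beta_1+d},\qquad \bar a\le\frac{2\gamma}{4\gamma+d}.$$

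The first right-hand side equals $a_0$ if $\beta<d/4$ and is at least $1/4$ otherwise. In (V2), the second equals $\nu$ if $\gamma<d/4$ and is at least $1/4$ otherwise.

For iii), $s\le H$ because $\nu\ge\gamma/d$. If $a>\nu$, then $m_h\asymp n^{a'}$, and (8) follows from (14) and i).

Let $a\le\nu$. Then $\beta\ge d/4$: this is assumed in (V3), and in the other cases $a>\bar a$ forces $a_0\ge a>1/4$. Hence $a\le2\beta/(4\beta+d)\le\min(1/2,\beta/d)$. Since $m_h\asymp n$, this gives (8).

Finally, let $\gamma<d/4$, so that $\nu\le1/4$. Then $a_0\ge\nu$, because $a_0\ge1/4$ in (V3) and $a_0\ge a>\bar a=\min(a_0,\nu)$ in the other cases. Hence $\bar a=\nu\le a$. ∎

**5.3. Proof of Proposition 2.** On each $s$-cube let $R$ be the difference between $f$ and its Taylor polynomial of degree $\lceil\tau\rceil-1$ at the center. Then $|R|\le Cs^\tau$, and the oscillation of $R$ on an $h$-cube is at most $C(h/s)^{\tau_1}s^\tau$.

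The function $P=\psi-R$ is a polynomial on each $s$-cube. By equivalence of norms on polynomials modulo constants,

$$\|P-\Pi_hP\|\le C(h/s)\|P-\Pi_sP\|\le C(h/s)\big(\|\psi-\Pi_s\psi\|+s^\tau\big).$$

This proves i).

In ii), the first inequality holds because the partitions are nested. The second is i) applied to $\psi=r$. Interpolation reproduces polynomials and its Lagrange polynomials are bounded, so $|r|\le CH^\tau$. The third inequality is now the second with $s=H$. ∎

**5.4. Proof of Proposition 3.** For a fixed sign, different cubes $\Delta$ use disjoint parts of each subsample, so their contributions are independent.

Each subsample has intensity comparable to $n\lambda$, and $n\lambda(\Delta)\asymp1$. Hence the probability that it has exactly one point in $\Delta$, located in $dx$, is comparable to $\lambda(dx)/\lambda(\Delta)$. It follows that for every function $\Phi\ge0$

$$\frac1{m_h}\sum_\Delta\mathbf E\,I_\Delta\Phi(z,x,y)\asymp\mathbf E^\circ\Phi(z,x,y). \tag{15}$$

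Under $\mathbf E^\circ$ the point $y$ has law $\lambda$, the point $x$ is uniform on the $h$-cube of $y$, and the nodes are independently uniform on the node boxes of its $H$-cube. In particular, $\mathbf E^\circ(r(x)-r(y))^2=2\omega_h^2$.

Given the design, $D_\Delta$ has a bounded fourth moment and mean

$$\bar D_\Delta=r(x)-r(y)\quad(\text{sign }+),\qquad \bar D_\Delta=r(x)-r(y)+\theta(y)\quad(\text{sign }-).$$

In (V1) and (V2) its conditional variance is $\sigma^2\Lambda_\Delta$, where $2\le\Lambda_\Delta\le C$.

i) Put $v_h^\pm=\sum\mathbf E(I_\Delta\bar D_\Delta^2/\Lambda_\Delta)/\sum\mathbf EI_\Delta$. The bounds on $v_h^\pm$ follow from (15). Further,

$$V_h^\pm-\sigma^2-v_h^\pm=\frac{\sum I_\Delta\big(D_\Delta^2/\Lambda_\Delta-\sigma^2-v_h^\pm\big)}{\sum I_\Delta}$$

whenever the denominator is positive. The numerator is centered with variance at most $Cm_h$. The denominator exceeds $cm_h$ with probability at least $1-C/m_h$. Chebyshev's inequality gives the deviation bound.

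ii) For $\psi\in L_2(\lambda)$,

$$\langle U^\pm_{h,b},\psi\rangle=\frac1{m_h}\sum I_\Delta D_\Delta\,\Pi_b\psi(y_\Delta).$$

By (15) its variance is at most $C\|\psi\|^2/m_h$.

Let $q_h^\pm$ be the $\lambda$-density of the measure $m_h^{-1}\sum\mathbf P\{I_\Delta=1,\ y_\Delta\in\cdot\}$. By (15), $c\le q_h^\pm\le C$. The term $\theta(y)$ contributes $\langle\Pi_b(q_h^-\theta),\psi\rangle$ to the mean. By the Cauchy–Schwarz inequality and (15), the term $r(x)-r(y)$ contributes at most $C\omega_h\|\psi\|$ in absolute value. Take $q_h=q_h^-$.

iii) For $h=H$, the points $z,x,y$ are independent given $I_\Delta=1$. With the sign $+$ we therefore have $\mathbf E(\bar D_\Delta\mid y,I_\Delta=1)=-\psi(y)$, where $f-\psi$ is a polynomial of degree at most $l$ on each $H$-cube. Hence $\mathbf EU^+_{H,\epsilon s}=-\Pi_{\epsilon s}(q_H^+\psi)$. By Proposition 2 i),

$$\|\mathbf EU^+_{H,\epsilon s}\|\ge c\|\psi\|-C\|\psi-\Pi_{\epsilon s}\psi\|\ge(c-C\epsilon)\|\psi\|-Cs^\gamma .$$

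Finally $r=\psi-P_z\psi$, and $|P_z\psi|\le C\sum_j|\psi(z_j)|$ on each $H$-cube. Averaging over the nodes gives $\omega_H\le C\|\psi\|$. ∎

**5.5. Proof of Proposition 4.** Fix an integer $K>1/\eta'$ and put $M_0=K+3$.

*The field.* Take a smooth $\psi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Consider the $j\in\mathbf Z^d$ for which the cube $s(j+(-1,1)^d)$ meets $\mathcal B$. The union of this cube and its mirror image is the *cell* $E_j$. For large $n$ its two halves are disjoint and lie in $\mathcal X$. Every point belongs to at most $2^d$ cells.

For $x\in E_j$ put $y_j(x)=\pm x/s-j$, with the sign for which $y_j(x)\in(-1,1)^d$. For multi-indices $|\iota|<K$ let

$$g_{j,\iota}(x)=c_K\,\psi(y_j(x))\,y_j(x)^\iota\quad\text{on }E_j,\qquad g_{j,\iota}=0\quad\text{elsewhere}.$$

Here $c_K>0$ is so small that $v=\sum g_{j,\iota}^2\le1/2$. To make the variance constant, put, for all $j\in\mathbf Z^d$,

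$$\chi_j(x)=\psi(x/s-j)+\psi(-x/s-j),\qquad g_j'=\chi_j\Big(\frac{1-v}{\sum_i\chi_i^2}\Big)^{1/2}.$$

The denominator is at least $2^{-d}$. With independent standard Gaussian coefficients define

$$g=g_{\zeta,\zeta'}=A\sum\zeta_{j,\iota}\,g_{j,\iota}+A\sum\zeta'_j\,g'_j,$$

omitting the terms that vanish on $\mathcal X$. This field is even and has the covariance stated in i).

Let $\mathcal G$ be the set where all coordinates of $(\xi,\zeta,\zeta')$ are at most $\ln n$ in absolute value. Their number is polynomial in $n$, so with probability tending to one they are even bounded by $\frac12\ln n$. On $\mathcal G$, the derivatives of $g$ of order $k$ are bounded by $C_kAs^{-k}\ln n$. Hence $g\in\Sigma(\tau,CAs^{-\tau}\ln n)$ for $\tau\in\{\gamma,\beta\}$. This proves i), and shows that $g$ satisfies $H_0$ on $\mathcal G$ for large $n$.

*The shift.* Let $\mathcal E$ be the event that no cell contains more than $K$ design points. Uniformly over densities satisfying (D1),

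$$\mathbf P(\mathcal E^c)\le Cs^{-d}(ns^d)^{K+1}\le Cn^{1-\eta'K}\to0. \tag{16}$$

On $\mathcal E$, apply Lemma 1 in each cell to the points $y_j(X_i)$, $X_i\in E_j$. This gives weights $w_{j,i}$ and polynomials $P_{j,i}$. Define a vector $S=(S_{j,\iota})$ by

$$c_KA\sum_\iota S_{j,\iota}\,y^\iota=\sum_{i:\,X_i\in E_j}\varphi(X_i)P_{j,i}(y).$$

Put $w_i=\sum_j\psi(y_j(X_i))w_{j,i}$ if $\mathcal E$ holds and $X_i\in\mathcal B\cup-\mathcal B$, the sum being over the cells containing $X_i$. Otherwise put $w_i=1$. By Lemma 1 i), on $\mathcal E$

$$g_{\zeta+S,\zeta'}(X_i)=g_{\zeta,\zeta'}(X_i)+w_i\varphi(X_i),\qquad i=1,\dots,n. \tag{17}$$

By Lemma 1 iii), for every density satisfying (D1),

$$\mathbf E\,\#\{i:w_i\ne1\}\le Cs^{-d}\sum_{k=2}^K(ns^d)^kN^{-d}\ln^Kn\le Cm\ln^Kn .$$

So ii) holds for any mixture $\mathbf Q$ of such designs.

*The random density.* The shift $S$ depends on the design, which a regression function is not allowed to do. We remove this dependence by letting the design density depend on $(\xi,\zeta)$.

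Consider a cell $E_j$ containing $k\le K$ points. Since $b\ge s$, it meets the supports of a bounded number of functions $\varphi_B$. Thus $S_{j,\iota}=\sum_B\xi_BS_{j,\iota,B}$ has boundedly many terms. By Lemma 1 ii), each $S_{j,\iota,B}$ is a permutation invariant function of the $k$ points, with a fixed product expansion of cost at most

$$C\varrho NA^{-1}\ln^Kn\le C\ln^{-3}n.$$

Insert these expansions into the power series of

$$\Phi_{k,\vartheta}=\exp\Big\{\sum_\iota\big(\zeta_{j,\iota}S_{j,\iota}-\tfrac12S_{j,\iota}^2\big)\Big\}-1,\qquad \vartheta=(\xi,\zeta,\zeta')\in\mathcal G .$$

The result is a product expansion whose factors do not depend on $\vartheta$ and whose coefficients are monomials in $\vartheta$. The suprema of their absolute values over $\mathcal G$ sum to at most $\exp(C/\ln n)-1$. For large $n$, Lemma 2 therefore provides measures $\mu_j$ and $\mu_{j,\vartheta}$ on functions $\pi_j$, measurably in $\vartheta$.

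Extend $\pi_j$ by one outside $E_j$ and put $\pi=\prod_j\pi_j$. If $\epsilon_0$ is small in terms of $p_0,p_1,d$, the density $\pi/\int\pi\,d\lambda$ always satisfies (D1). Define

$$\mathbf Q(dx)=\frac1Z\Big(\int\prod_{i\le n}\pi(x_i)\prod_j\mu_j(d\pi_j)\Big)\lambda^{\otimes n}(dx),$$

where $Z$ makes $\mathbf Q$ a probability. It is a mixture of admissible laws $p^{\otimes n}$, the mixing measure being reweighted by $(\int\pi\,d\lambda)^n$.

Define $\mathbf Q_\vartheta$ in the same way from the $\mu_{j,\vartheta}$, with the same $Z$. It is a positive combination of admissible laws, not necessarily of mass one. The inner integral factorizes over the cells, so (13) gives

$$\frac{d\mathbf Q_\vartheta}{d\mathbf Q}=\exp\big(\zeta\cdot S-\tfrac12|S|^2\big)\qquad\text{on }\mathcal E. \tag{18}$$

*Comparison.* Let $\mathbf P_0$ be the measure on samples obtained as follows. Take $\vartheta$ from the Gaussian measure restricted to $\mathcal G$, then $X$ from $\mathbf Q_\vartheta$, and put $Y_i=g_{\zeta,\zeta'}(X_i)+\varepsilon_i$. It is a positive combination of laws satisfying $H_0$.

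Given $X$ and $\xi$, the right-hand side of (18) is the density of a standard Gaussian vector shifted by $S$ with respect to the unshifted one. By (17), for every set $\mathcal A$ of samples,

$$\mathbf P_0(\mathcal A\cap\mathcal E)=\mathbf P_*\big(\mathcal A\cap\mathcal E\cap\{(\xi,\zeta+S,\zeta')\in\mathcal G\}\big),$$

where $\mathbf P_*$ also denotes the joint law with the latent variables.

The coordinates of $S$ are bounded by one when $\max|\xi_B|\le\ln n$. Hence the last two events have $\mathbf P_*$-probability tending to one. By (16), $\mathbf P_0(\mathcal E^c)=o(1)\mathbf P_0(\mathcal E)=o(1)$. So $\mathbf P_0$ has mass $1+o(1)$ and is at distance $o(1)$ from $\mathbf P_*$. Normalizing it proves iii). ∎

**5.6. Proof of Proposition 5.** Let $\Gamma_0,\Gamma_1\ge\sigma_0^2I$ be covariance matrices and $D=\Gamma_1-\Gamma_0$. The two Kullback–Leibler divergences between $\mathcal N(0,\Gamma_0)$ and $\mathcal N(0,\Gamma_1)$ sum to $\frac12\operatorname{tr}(\Gamma_0^{-1}D\Gamma_1^{-1}D)$. By Pinsker's inequality, the squared total variation distance is therefore at most

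$$C\sum_{i,j}D_{ij}^2. \tag{19}$$

The laws to be compared have the same design distribution and are centered Gaussian given the design. It suffices to show that the conditional distance tends to zero in probability.

Let $R$ be the conditional covariance matrix of $(\varphi(X_i))_{i\le n}$. Then $|R_{ij}|\le\varrho^2$, and $R_{ij}=0$ unless $X_i$ and $X_j$ lie in the same set $B\cup-B$.

i) Let $n_w=\#\{i:w_i\ne1\}$. Given $X,g,\varphi$, the laws $\mathbf P_*$ and $\mathbf P_1$ differ by a shift of the mean. Its expected squared length is at most $\varrho^2\mathbf En_w$. By Proposition 4 ii), this settles the case $m\varrho^2\ln^{M_0+1}n\to0$.

For the other bound, condition on $X$ only, so that $D_{ij}=(1-w_iw_j)R_{ij}$. Since $nb^d\ge1$, Chernoff's inequality shows that with probability tending to one every set $B\cup-B$ contains at most $Cnb^d\ln n$ points. Then (19) is at most $C\varrho^4n_w\,nb^d\ln n$, and Proposition 4 ii) applies again.

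ii) The conditional covariance matrix of $(g(X_i))_{i\le n}$ has diagonal $A^2$. Its other entries are bounded by $A^2$, and the expected number of nonzero ones is at most $Cn^2s^d\le Cn$. For $\mathbf P_1$ and $\mathbf P_2$, the expectation of (19) is therefore at most $CnA^4$. For $\mathbf P_1$ and $\mathbf P_3$ the diagonal cancels, and the expectation is at most $Cn^2s^dA^4$.

iii) Here $D=R$, and the expectation of (19) is at most $C\varrho^4(n+n^2b^d)\le Cn^2b^d\varrho^4$. ∎

## REFERENCES

1. Arias-Castro E., Pelletier B., Saligrama V. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. — J. Nonparametr. Stat., 2018, v. 30, p. 448–471.
2. Aronow P. M., Lopatto P. Nearly-minimax variance estimation under rough random design. — arXiv:2607.13170, 2026.
3. Baraud Y. Confidence balls in Gaussian regression. — Ann. Statist., 2004, v. 32, p. 528–551.
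4. Christie L. G., Aston J. A. D. Testing for geometric invariance and equivariance. — arXiv:2205.15280, 2022.
5. Dobriban E., Mukherjee R., Robins J. M., Wang Z. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. — arXiv:2609.08783, 2026.
6. Gao Z., Han Y. Minimax optimal nonparametric estimation of heterogeneous treatment effects. — Adv. Neural Inf. Process. Syst., 2020, v. 33, p. 21751–21762.
7. Gerber P. R., Polyanskiy Y. Likelihood-free hypothesis testing. — IEEE Trans. Inform. Theory, 2024, v. 70.
8. Hou Y., Li Z. Minimax rates for pointwise CATE estimation: the role of design smoothness. — arXiv:2610.18623, 2026.
9. Ingster Yu. I. Asymptotically minimax hypothesis testing for nonparametric alternatives. I–III. — Math. Methods Statist., 1993, v. 2, p. 85–114, 171–189, 249–268.
10. Leblanc F., Lepski O. V. Test of symmetry in nonparametric regression. — Teor. Veroyatn. Primen., 2002, v. 47, № 1, p. 110–130.
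11. Li K.-C. Honest confidence regions for nonparametric regression. — Ann. Statist., 1989, v. 17, p. 1001–1008.
12. Lundborg A. R., Kim I., Shah R. D., Samworth R. J. The projected covariance measure for assumption-lean variable significance testing. — arXiv:2211.02039, 2022.
13. Neykov M., Balakrishnan S., Wasserman L. Minimax optimal conditional independence testing. — Ann. Statist., 2021, v. 49, p. 2151–2177.
14. Robins J., Li L., Tchetgen Tchetgen E., van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. — IMS Collections, 2008, v. 2, p. 335–421.
15. Shah R. D., Peters J. The hardness of conditional independence testing and the generalised covariance measure. — Ann. Statist., 2020, v. 48, p. 1514–1538.
16. Spokoiny V. G. Adaptive hypothesis testing using wavelets. — Ann. Statist., 1996, v. 24, p. 2477–2498.
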